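# Social Learning and Strategic Stability in Recurring Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite game is played by a new group of Bayesian players at each date, and their strategies become public with positive probability. The players never make mistakes, but society does not know this. It holds a countably supported prior, independent across roles, over theories of how each role errs. Jackson and Kalai showed that equilibrium play in such a setting approaches trembling-hand perfect equilibria. We show that for generic priors it selects strategically stable sets. In two-player games with finitely many types, the limit points of play almost surely include a Kohlberg–Mertens stable set, in every equilibrium. This holds for a residual set of priors and for almost every prior drawn from a specified Dirichlet process. Conversely, if all theories make mistakes rare enough, each stable set is the exact limit set of some equilibrium. With any number of players, if mistakes may depend continuously on the public forecast, then for a residual set of priors the limit set passes the stronger test underlying Hillas's stability. Any outcome on which society settles then satisfies both backward and forward induction. A converse holds for components of equilibria when mistakes are rare enough.

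## 1. Introduction

In a recurring game, successive groups of players face the same stage game and learn about the population from the record of earlier groups. Jackson and Kalai (1995) introduced this model and found that it delivers more than Nash equilibrium. If types are independent across roles and no action is ever ruled out, play approaches the trembling-hand perfect equilibria of Selten (1975). The trembles need not occur. They are society's remaining doubts about who is in the population.

Perfection asks that an equilibrium survive *some* vanishing sequence of trembles. The strategic stability of Kohlberg and Mertens (1986) asks that it survive *every* such sequence, and this is the source of forward induction. Since no single equilibrium need pass the test, their solutions are sets. One would like to know whether learning enforces this stronger requirement, and what it would mean for a society to play a set.

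This paper shows that, for generic priors, Bayesian updating does enforce it. A theory predicting frequent mistakes is refuted sooner than one predicting rare mistakes. Society's explanation of a hypothetical deviation therefore keeps passing from one theory to another. Under a generic prior every pattern of trembles has its turn, and a convention that fails against some pattern is eventually broken. The stable set appears as the set of points to which play keeps returning.

We assume throughout that the realized population makes no mistakes and has positive prior probability. The prior is countably supported and independent across roles. Every other theory gives each action positive probability, and strategies are disclosed with positive probability. There are three results.

Theorem 1 concerns two-player games with finitely many types, all of them rational. For generic priors, in every equilibrium and almost surely, the limit points of play include a Kohlberg–Mertens stable set. Genericity can be taken in the sense of Baire category, or with respect to a specified class of random priors. The same priors work for all payoffs.

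Theorem 2 concerns any number of players and lets mistakes depend continuously on the public forecast. For a residual set of priors, the limit set is robust to all continuous trembles. Hillas, Jansen, Potters and Vermeulen (2001) introduced this property to characterize a version of the stability of Hillas (1990). It implies that a limit outcome is sequential as well as stable.

Theorem 3 gives converses that hold for every prior. In particular, in the setting of Theorem 1 with sufficiently rare mistakes, *the minimal sets to which social learning can converge are exactly the Kohlberg–Mertens stable sets*.

The main difficulty is that the data are endogenous. Equilibrium play determines which theories are refuted, and it can mimic a false theory indefinitely. One prior must nevertheless defeat all equilibria. We show that a role's mistakes matter only at dates when its false theories are being tested. With many players we also need a semi-algebraic estimate (Lemma 4), which ensures that old theories are discarded long before a new one wears out.

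The program of deriving refinements from learning goes back to Fudenberg and Kreps (1988). Its main line studies steady states with patient experimenters (Fudenberg and Levine (1993), Fudenberg and He (2018), Clark and Fudenberg (2021)). The closest recent paper is Fudenberg and He (2026). In their model every Mertens-stable outcome of a generic signaling game is a learning limit, and their proof uses continuous trembles, as does our Theorem 3. But their limits can also violate the Intuitive Criterion and, in other games, backward induction. Their agents are not assumed to play an equilibrium while learning, so the two approaches are complementary. A second line shows that, under further conditions, asymptotically stable sets of evolutionary dynamics contain strategically stable sets (Swinkels (1993), Ritzberger and Weibull (1995), Demichelis and Ritzberger (2003)). We know of no earlier learning model whose minimal limit sets coincide with the stable sets.

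The observation that generic posteriors wander is due to Freedman (1965), and our category arguments follow his pattern. State-dependent mistakes were studied by Bergin and Lipman (1996). Blume and Zame (1994) applied the semi-algebraic tools that we use to refinements.

Section 2 gives two examples. Sections 3 and 4 present the model, and Section 5 the learning lemmas. Sections 6, 7 and 8 contain the three theorems. Section 9 discusses the assumptions.

## 2. Motivating Examples

EXAMPLE 1. *A Perfect Convention That Cannot Last.*

Consider the familiar battle of the sexes with an outside option (see van Damme (1989)).

| | L | R |
|---|---|---|
| O | 2,2 | 2,2 |
| T | 3,1 | 0,0 |
| B | 0,0 | 1,3 |

Suppose that everyone is rational. Society also entertains a theory under which a few row players choose T and B, with B at least as frequent. It expects few mistakes from column players. Then (O,R) can be played forever. The theory loses weight, but it remains the only explanation of a deviation, and under it R is optimal.

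Now add a second theory, under which deviations are much rarer and nearly always T. A long run of O's counts more heavily against the first theory than against the second. However small its prior weight, the second theory eventually supplies the explanation of a deviation. Rational column players must then choose L, and rational row players T. A generic prior contains infinitely many theories of this kind, and the only outcome on which society can settle is the forward induction outcome (T,L).

EXAMPLE 2. *Why the Solution Is a Set.*

| | L | R |
|---|---|---|
| T | 1,1 | 1,1 |
| M | 0,1 | 0,0 |
| B | 0,0 | 0,1 |

Rational row players choose T. Rational column players choose L if they think M more likely than B, and R in the opposite case. The only stable set is {(T,L), (T,R)}. Theorem 1 implies that, for a generic prior, play converges in no equilibrium. It approaches both points infinitely often, as successive theories take the lead.

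## 3. Recurring Games with Uncertain Populations

The *stage game* $G$ is a finite game tree with perfect recall and roles $i=1,\dots,n$. The pure strategies of role $i$, called *actions*, form a set $A_i$ with at least two elements. Let $\mathcal A$ be the disjoint union of the $A_i$, and let $\Sigma=\prod_i\Delta(A_i)$. For $p\in\Sigma$ and $a\in A_i$ we write $p(a)$ for $p_i(a)$. The set of pure best replies of role $i$ to $p$ is $B_i(p)$, and $B(p)=\bigcup_iB_i(p)$. The $\ell^1$ norm is written $|\cdot|$.

New players fill the roles at each date $t=1,2,\dots$. The terminal node is then made public. With probability $q>0$, independently of play, the whole action profile is made public too. Perfect monitoring is the case $q=1$. Each signal $s$ has a constant $c(s)$ and sets $A_i(s)\subseteq A_i$ such that its probability is $c(s)$ if $a_i\in A_i(s)$ for all $i$, and zero otherwise.

### Theories

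A *normal* player maximizes the payoff given by $G$. Fix $\rho\in(0,1]$.

**Definition:** A *theory* for role $i$ is either the null theory $0$ or a continuous map $\xi:\Sigma\to\mathbb R_{++}^{A_i}$ with $\|\xi\|=\max_p|\xi(p)|<\rho$. The *floor* of a nonnull theory is $\min_{a,p}\xi(a|p)>0$.

Under $\xi$, when the public forecast of play is $p$, the player in role $i$ takes action $a$ by mistake with probability $\xi(a|p)$, and otherwise acts as a normal player. Draws are independent across roles and dates.

A *constant* theory does not depend on $p$. It is a distribution over finitely many rational types with private values: the normal type and, for each action, a type for whom that action is strictly dominant. General theories also describe boundedly rational players, such as those who respond noisily to the forecast. Jackson and Kalai represent such players by types with flat utility.

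### Priors

Society's prior is $\Gamma=\prod_i\Gamma_i$. Each $\Gamma_i$ is a countably supported distribution over theories, with $0<\Gamma_i(0)<1$. We study play when the realized theory is $0$ in every role, and all probability statements about play refer to this case.

We use two notions of a typical prior. For the first, fix countable sets $M_i$, each consisting of $0$ and a set of nonnull theories that is dense in the uniform norm. Depending on the result, density is among constant theories or among all theories. With the $\ell^1$ metric, $\prod_i\Delta(M_i)$ is complete, and the condition $0<\Gamma_i(0)<1$ defines an open dense subset. A set of priors is *residual* if it contains a countable intersection of open dense sets.

The second notion applies to constant theories.

**Definition:** A *random prior* has $\Gamma_i=w_{i0}\delta_0+\sum_{k\ge1}w_{ik}\delta_{\xi_{ik}}$. The weights are positive, and $k^{-1}\log(1/w_{ik})$ has a limit in $(0,\infty)$. The $\xi_{ik}$ are independent of each other and of the weights. Each is distributed as $\rho V^2b$, where $V$ is uniform on $(0,1)$ and $b$ is independent and uniform on $\Delta(A_i)$.

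Geometric weights qualify. So do the stick-breaking weights of Sethuraman (1994), almost surely, by the law of large numbers. Thus the nonnull part of $\Gamma_i$ may be drawn from a Dirichlet process with this base distribution.

## 4. Equilibrium and Stability

An equilibrium specifies, after each history, a strategy profile $\sigma^t\in\Sigma$ for the normal players and a forecast $p^t\in\Sigma$. Under theory $\xi$, role $i$ then plays
$$\pi_i^t(\xi)=(1-|\xi(p^t)|)\,\sigma_i^t+\xi(p^t).$$
The likelihood of a history factors across roles. The posterior at the start of date $t$ is therefore a product $\prod_i\Gamma_i^t$, and a player's own type says nothing about the other roles. Let $\eta_i^t=\sum_\xi\Gamma_i^t(\xi)\,\xi$ be the posterior mean theory.

**Definition:** The functions $(\sigma^t,p^t)$ form an *equilibrium* if, after every history and for every $i$,
$$p_i^t=(1-|\eta_i^t(p^t)|)\,\sigma_i^t+\eta_i^t(p^t),\qquad \operatorname{supp}\sigma_i^t\subseteq B_i(p^t).\tag{1}$$

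This is Jackson and Kalai's uncertain Bayesian equilibrium, with mistakes following their theories. Every forecast is completely mixed, so their conditions of full independence and full subjective uncertainty both hold.

A *perturbation* $\eta$ is a profile of continuous maps $\eta_i:\Sigma\to\mathbb R_+^{A_i}$ with $\|\eta\|=\max_i\|\eta_i\|<1$. A point $p\in\Sigma$ is an *$\eta$-equilibrium* if
$$p(a)\ge\eta(a|p)\ \text{ for all }a\in\mathcal A,\quad\text{with equality when }a\notin B(p).$$
Such points exist by Kakutani's theorem. Condition (1) says that $p^t$ is an $\eta^t$-equilibrium, and $p^t$ then determines $\sigma^t$. Since $\eta^t$ depends only on earlier play, choosing an $\eta^t$-equilibrium history by history always produces an equilibrium.

The graph of the $\eta$-equilibrium correspondence is closed. If a compact set contains no $\eta$-equilibrium, the same is therefore true for all nearby perturbations, including some strictly positive ones.

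**Definition:** A closed set $S\subseteq\Sigma$ is a *CKM-set* if, for every neighborhood $V$ of $S$, every sufficiently small perturbation $\eta$ has an $\eta$-equilibrium in $V$. It is a *KM-set* if this holds for constant perturbations. A *stable set* is a minimal KM-set.

Stable sets are those of Kohlberg and Mertens (1986), and every KM-set contains one. CKM-sets are those of Hillas, Jansen, Potters and Vermeulen (2001), who show that every stable set in the sense of Mertens (1989) is a CKM-set. In particular, some connected component of the Nash equilibria is a CKM-set.

**Definition:** A path $(\sigma^t)$ *selects KM-sets* if every closed set that is not a KM-set has a neighborhood $V$ with
$$\liminf_{T\to\infty}\ \tfrac1T\,\#\{t\le T:\sigma^t\in V\}=0.$$
Selection of CKM-sets is defined in the same way. A point is *persistent* if each of its neighborhoods contains $\sigma^t$ at a set of dates of positive upper density. Play *converges to* $S$ if the distance from $\sigma^t$ to $S$ tends to zero.

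## 5. Social Learning

Role $i$ is *exposed* at date $t$ if $\sigma_i^t(a)=0$ for some $a\in A_i$. Let $N_i^t$ be the number of dates before $t$ at which it is exposed. The first lemma says that exposure removes theories with high floors quickly, while no play can quickly remove a theory with a small norm.

**Lemma 1: The Leading Theory.** *Fix an equilibrium, a role $i$, and a nonnull theory $\xi^*$ with $\Gamma_i(\xi^*)\ge w>0$ and $\|\xi^*\|\le r\le1/2$. Let $R$ be the set of the other nonnull theories. Suppose that the members of $R$ with floor below $m$ have prior weight at most $\kappa$. For any $\beta>0$, with probability at least $1-3\beta$, the following hold at all dates:*
$$\Gamma_i^t(\xi^*)\ge\beta w\,e^{-2rt},\qquad \frac{\Gamma_i^t(R)}{\Gamma_i^t(\xi^*)}\le\frac{(e^{-qmN_i^t}+\kappa)\,e^{2rt}}{\beta w}.$$

**Proof:** Let $L^t(\xi)$ be the likelihood ratio of $\xi$ to $0$ at the start of date $t$. Then $L^1=1$ and
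$$\frac{L^{t+1}(\xi)}{L^t(\xi)}=\frac{\pi_i^t(\xi)(A_i(s^t))}{\sigma_i^t(A_i(s^t))}\ \ge\ 1-\|\xi\|.$$
In particular $L^t(\xi^*)\ge e^{-2rt}$.

The conditional expectation of this ratio is the probability, when role $i$ plays $\pi_i^t(\xi)$ and the others play $\sigma^t_{-i}$, of a signal that is possible under $\sigma^t$. It is at most one. If $\sigma_i^t(a)=0$, a signal disclosing $a$ is impossible under $\sigma^t$, and such signals have probability $q\,\xi(a|p^t)$. Hence, if the floor of $\xi$ is at least $m$,
$$e^{qmN_i^t}L^t(\xi)\ \text{ is a supermartingale.}\tag{2}$$

Consider three nonnegative supermartingales. The first is $Z^t=\sum_\xi\Gamma_i(\xi)L^t(\xi)$. The second is $e^{qmN_i^t}$ times the corresponding sum over members of $R$ with floor at least $m$. The third is the sum over the rest of $R$. Their initial values are at most $1$, $1$ and $\kappa$. By the maximal inequality, with probability at least $1-3\beta$, for all $t$,
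$$Z^t\le\frac1\beta,\qquad\sum_{\xi\in R}\Gamma_i(\xi)L^t(\xi)\le\frac{e^{-qmN_i^t}+\kappa}{\beta}.\tag{3}$$
Both claims follow from $\Gamma_i^t(\xi)=\Gamma_i(\xi)L^t(\xi)/Z^t$. ∎

Part (a) of the next lemma is Jackson and Kalai's conclusion, in the present setting.

**Lemma 2: Convergence to Perfection.** *In every equilibrium, almost surely:*

*(a) $p^t-\sigma^t\to0$, and every limit point of play is a perfect equilibrium;*

*(b) $\|\eta_i^t\|\to0$ for every role that is exposed infinitely often.*

**Proof:** (a) The true law of the signals is absolutely continuous with respect to society's, because $\prod_i\Gamma_i(0)>0$. By Blackwell and Dubins (1962), the two conditional laws of the next signal merge almost surely. They give the disclosure of a profile $a$ the probabilities $q\prod_i\sigma_i^t(a_i)$ and $q\prod_ip_i^t(a_i)$. Thus $p^t-\sigma^t\to0$. Each $p^t$ is completely mixed, and its weight on actions outside $B(p^t)$ tends to zero, so its limit points are perfect.

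(b) The proof of (3) also applies when $R$ consists of all nonnull theories. Given $\beta$, choose $m$ so small that we can take $\kappa=\beta^2$. We have $Z^t\ge\Gamma_i(0)$ and $\|\eta_i^t\|\le\Gamma_i^t(R)$. So, outside an event of probability $3\beta$, $N_i^t\to\infty$ implies $\limsup\|\eta_i^t\|\le\beta/\Gamma_i(0)$. Let $\beta\to0$. ∎

A *basic set* is the intersection of $\Sigma$ with a finite union of closed boxes with rational corners. There are countably many. A basic set is *KM-fragile* if there are arbitrarily small constant perturbations with no equilibrium in it. It is *CKM-fragile* if there are arbitrarily small perturbations of any kind with this property.

**Lemma 3: From Fragile Sets to Limit Sets.** *Fix an equilibrium. Suppose that for every KM-fragile basic set $U$ and every $\beta>0$ there is $T\ge1/\beta$ such that, with probability at least $1-\beta$, $p^t\in U$ for at most $\beta T$ dates $t\le T$. Then, almost surely, play selects KM-sets and the persistent points form a KM-set. The same holds with CKM in place of KM.*

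**Proof:** Take $\beta=2^{-k}$ and apply the Borel–Cantelli lemma. Almost surely, for every fragile $U$, the dates with $p^t\in U$ have lower density zero.

Let $C$ be closed and not a KM-set. Then arbitrarily small constant perturbations have no equilibrium in some fixed open neighborhood of $C$. By compactness, that neighborhood contains a basic set $U$ with $C$ in its relative interior, and $U$ is fragile. Since $p^t-\sigma^t\to0$, play selects KM-sets.

The set $\Lambda$ of persistent points is closed. By compactness, each of its neighborhoods contains $\sigma^t$ at a set of dates of density one. So $\Lambda$ must be a KM-set. The argument for CKM-sets is identical. ∎

## 6. Learning to Play Stably: Two Players

**Theorem 1: Learning to Play a Stable Set.** *Let $n=2$ and let theories be constant. Fix $A_1,A_2,q$ and $\rho$. The following holds for a residual set of priors on any dense $M_1,M_2$, and for almost every random prior. For every stage game with these action sets and every equilibrium, almost surely, play selects KM-sets and the persistent points include a stable set.*

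**Proof:** *Step 1: Only the directions of the trembles matter.* We use the polyhedral structure that also underlies the finiteness of two-player stable sets (see Hillas, Vermeulen and Jansen (1996)).

Let $I=(I_1,I_2)$ be a pair of nonempty sets of actions, and let $\eta_i\in\mathbb R_+^{A_i}$. Define $X_i(I,\eta_i)$ as the set of $p_i\in\Delta(A_i)$ satisfying three conditions: $p_i\ge\eta_i$; equality holds outside $I_i$; and every action in $I_j$, $j\ne i$, is a best reply to $p_i$. The set of $\eta$-equilibria is
$$\bigcup_I\ X_1(I,\eta_1)\times X_2(I,\eta_2).$$
For a polytope $U_i$, the set
$$K_i(I,U_i)=\{\eta_i\ge0:\ X_i(I,\eta_i)\cap U_i\ne\emptyset\}$$
is a projection of a polytope, and so is a polytope. Near $0$, it is either empty or equal to a closed cone.

Let $U$ be a KM-fragile basic set, written as a finite union of products of polytopes $U_1^l\times U_2^l$. Take a strictly positive $\eta^\circ$ with no equilibrium in $U$, small enough to lie in the region where all the sets $K_i(I,U_i^l)$ are conical or empty. For each $(I,l)$ there is a role $i$ with $\eta_i^\circ\notin K_i(I,U_i^l)$. The same is then true of all small nonzero vectors with direction near that of $\eta_i^\circ$. Hence there are rational, completely mixed $b_1,b_2$ and a rational $\delta\in(0,1)$ such that $U$ contains no $\eta$-equilibrium whenever, for both roles,
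$$0<|\eta_i|\le\delta,\qquad\big|\,\eta_i/|\eta_i|-b_i\,\big|\le\delta.\tag{4}$$

*Step 2: A sufficient condition on the prior.* Say that $\Gamma$ has a $(b,\delta,\beta)$-*epoch* if there is an integer $T\ge1/\beta$ with the following property. Each role has a theory $\xi_i^*$ of norm $r_i\le\delta/2$, with direction within $\delta/2$ of $b_i$, and numbers $w,m,\kappa$ as in Lemma 1, such that
$$(e^{-qm\beta T}+\kappa)\,e^{2r_iT}\le\beta w\,r_i\,\delta/8.\tag{5}$$
This condition does not involve the payoffs.

Suppose that it holds for the $b$ and $\delta$ of Step 1. Work on the event, of probability at least $1-6\beta$, on which Lemma 1 holds for both roles. If $t\le T$ and $N_i^t\ge\beta T$, then
$$\eta_i^t=\Gamma_i^t(\xi_i^*)\,(\xi_i^*+y)\quad\text{with }y\ge0,\ |y|\le r_i\delta/8.$$
Adding $y$ changes the direction by at most $2|y|/r_i\le\delta/4$. So $\eta_i^t$ satisfies (4).

At most $2(\beta T+1)\le4\beta T$ dates have an exposed role with $N_i^t<\beta T$. Consider any other date $t\le T$. Each exposed role satisfies (4). If role $i$ is not exposed, all of its actions are best replies. Since $p_i^t$ is completely mixed, we may replace $\eta_i^t$ by a sufficiently small multiple of $b_i$, and $p^t$ remains an equilibrium of the perturbed game. Thus $p^t$ is an equilibrium for a perturbation satisfying (4), and $p^t\notin U$.

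By Lemma 3, it now suffices to show that a generic prior has an epoch for each of the countably many rational triples $(b,\delta,\beta)$ with $\delta,\beta\in(0,1)$. Fix one triple.

*Step 3: Category.* Take a finitely supported prior $\Gamma^\circ$ and a small $w>0$. Let $m>0$ be a lower bound on the floors of its nonnull theories. For small $r$, choose $\xi_i^*\in M_i$ with norm in $(r/2,r)$ and direction within $\delta/2$ of $b_i$. Set $T=\lceil1/r\rceil$ and $\kappa=r^2$.

Suppose that each $\Gamma_i$ is within $\kappa$ of $(1-w)\Gamma_i^\circ+w\delta_{\xi_i^*}$. Then Lemma 1 applies with $w/2$, $m$ and $\kappa$. The left side of (5) is $O(r^2)$, and the right side is of order $r$. So for small $r$ all these priors have an epoch. Finitely supported priors are dense and $w$ is arbitrary, so the priors with an epoch contain an open dense set.

*Step 4: Random priors.* Condition on the weights. Choose $\theta>0$ with $w_{ik}\ge e^{-\theta k}$ for both roles and all $k\ge1$. Choose an integer $D\ge1$ with $\sum_{k>DK}w_{ik}\le e^{-(\theta+3)K}$ for all large $K$. Put
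$$m=K^{-2},\qquad T=\Big\lceil\frac{(\theta+3)K^3}{q\beta}\Big\rceil,\qquad r=K/T.$$
Then $r<m$, and $r$ is of order $K^{-2}$.

Let $E_K$ be the following event, required for both roles. Exactly one of $\xi_{i1},\dots,\xi_{i,DK}$ has floor below $m$. Its index is at most $K$, its norm is in $[r/2,r]$, and its direction is within $\delta/2$ of $b_i$.

A single draw has the stated norm and direction with probability at least $c/K$, for some $c>0$. Its floor is then automatically below $m$. The coordinates of a uniform point of the simplex have bounded densities, so the inverse square root of the smallest coordinate is integrable. A single draw therefore has floor below $m$ with probability at most $C/K$, for some $C$. Hence, for large $K$,
$$\Pr(E_K)\ge\big[c\,(1-C/K)^{DK}\big]^2,$$
which is bounded away from zero. So $\limsup E_K$ has positive probability. Changing finitely many draws does not affect $E_K$ for large $K$. By the zero–one law, $E_K$ occurs infinitely often almost surely.

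On $E_K$, take the exceptional draw as $\xi_i^*$, with $w=e^{-\theta K}$ and $\kappa=e^{-(\theta+3)K}$. The left side of (5) is at most $2e^{-(\theta+1)K}$. The right side is of order $K^{-2}e^{-\theta K}$. So (5) holds for large $K$. ∎

With $q=1$, the environment of Theorem 1 satisfies the hypotheses of Jackson and Kalai's Theorem 2. The step from perfection to stability comes from the genericity of the prior alone.

## 7. Learning to Play Stably: Any Number of Players

With three or more players, Step 1 is unavailable. Destroying an equilibrium may require trembles in exact nonlinear proportions, while posterior weights are random. A theory that responds to the forecast can overcome this. It predicts many mistakes when their forecast probability is below a target, and almost none when it is above.

Old theories must then become negligible relative to the *smallest* target. This takes a number of exposures that is logarithmic in that target. The new theory lasts for a time inversely proportional to the *largest* target. The next lemma shows that the two targets can be taken polynomially related.

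**Lemma 4: A Polynomial Floor.** *Let $U$ be a CKM-fragile basic set. There is $K\ge2$ such that, for all small $\varepsilon>0$ and $\gamma=\varepsilon^K$, some continuous $d:\Sigma\to\mathbb R^{\mathcal A}$ satisfies the following at every $p\in U$:*

*(i) $d_a(p)>0$ if $p(a)\le\gamma$, and $d_a(p)<0$ if $p(a)\ge\varepsilon$;*

*(ii) either $d_a(p)\ge1$ for some $a$, or $d_a(p)\le-1$ for some $a\notin B(p)$.*

**Proof:** Let $P=\{(\varepsilon,\gamma):0<\gamma<\varepsilon<1\}$. Let $Q\subseteq P$ consist of the pairs for which some continuous $d:U\to\mathbb R^{\mathcal A}$ satisfies (i) and

(ii′) either $d_a(p)>0$ for some $a$, or $d_a(p)<0$ for some $a\notin B(p)$.

Membership in $Q$ is preserved when $\gamma$ is lowered.

For each $\varepsilon\in(0,1)$ there is a strictly positive perturbation $\eta$, with entries below $\varepsilon$, that has no equilibrium in $U$. Its entries exceed some $\gamma>0$. The map $d_a(p)=\eta(a|p)-p(a)$ satisfies (i), and (ii′) says precisely that $p$ is not an $\eta$-equilibrium. So $g(\varepsilon)=\sup\{\gamma:(\varepsilon,\gamma)\in Q\}$ is positive.

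We claim that $Q$ is semi-algebraic. We use Hardt's triviality theorem (Bochnak, Coste and Roy (1998), Theorem 9.3.2). Given a continuous semi-algebraic map and finitely many semi-algebraic subsets of its domain, it partitions the target into finitely many semi-algebraic pieces, over each of which the map is trivial compatibly with those subsets. Apply it to the projection $U\times P\to P$ and the subsets
$$\{p(a)\le\gamma\},\qquad\{p(a)\ge\varepsilon\},\qquad\{a\in B(p)\},\qquad a\in\mathcal A.$$
For any two parameter pairs in the same piece, there is a homeomorphism $h$ of $U$ that carries each of these subsets for the first pair onto the corresponding subset for the second. Conditions (i) and (ii′) depend on $p$ only through membership in these subsets. So if $d$ works for the first pair, $d\circ h^{-1}$ works for the second. Thus $Q$ is a union of pieces, which proves the claim.

It follows that $g$ is a positive semi-algebraic function. Such a function exceeds some power $\varepsilon^K$ near zero (ibid., Proposition 2.6.1, applied to $1/g(1/x)$). So $(\varepsilon,\varepsilon^K)\in Q$ for small $\varepsilon$.

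Finally, the condition $a\notin B(p)$ is open. By compactness, the inequalities in (ii′) hold with a uniform margin. Rescale $d$ to obtain (ii), and extend it to $\Sigma$ by Tietze's theorem. ∎

**Theorem 2: Learning to Play a CKM-Set.** *Fix any stage game, and let each $M_i$ be dense among all theories for role $i$. For a residual set of priors, in every equilibrium, almost surely, play selects CKM-sets and the persistent points form a CKM-set.*

**Proof:** Fix a CKM-fragile basic set $U$ and $\beta\in(0,1)$. We find an open dense set of priors, each with a horizon $T\ge1/\beta$, such that in every equilibrium
$$\Pr\big(\#\{t\le T:p^t\in U\}\le\beta T\big)\ge1-3n\beta.\tag{6}$$
Intersecting over $U$ and rational $\beta$, and applying Lemma 3, then proves the theorem.

Take a finitely supported prior $\Gamma^\circ$, a lower bound $m>0$ on the floors of its nonnull theories, and a small $w>0$. Put $v=\beta w/6$. For small $\varepsilon$, take $\gamma$ and $d$ from Lemma 4. The formula
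$$\zeta_i(a|p)=\frac\gamma2+\frac\varepsilon v\min\{1,\max\{d_a(p),0\}\}$$
defines a theory for role $i$ when $\varepsilon$ is small. Choose $\xi_i^*\in M_i$ with every entry within $\gamma/4$ of $\zeta_i$. Then
$$\xi_i^*(a|p)\ge\varepsilon/v\ \text{ if }d_a(p)\ge1,\qquad\xi_i^*(a|p)\le3\gamma/4\ \text{ if }d_a(p)\le0.\tag{7}$$
Its norm is at most $r=2(\#\mathcal A)\varepsilon/v$. Set
$$T=\Big\lfloor\frac1{2r}\Big\rfloor,\qquad\kappa=\frac{v\gamma}8,\qquad N^*=\frac1{qm}\log\frac8{v\gamma}.$$

Consider any prior with each $\Gamma_i$ within $\kappa$ of $(1-w)\Gamma_i^\circ+w\delta_{\xi_i^*}$, and any equilibrium. Lemma 1 applies with $w/2$ in place of $w$, and $e^{2rt}\le e<3$ for $t\le T$. With probability at least $1-3n\beta$, the following therefore hold for all roles and all $t\le T$:
$$\Gamma_i^t(\xi_i^*)\ge v,\qquad\text{and}\qquad\Gamma_i^t(R)\le\gamma/4\ \text{ if }N_i^t\ge N^*.\tag{8}$$

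At most $n(N^*+1)$ dates have an exposed role with $N_i^t<N^*$. Let $t\le T$ be any other date, and suppose that $p=p^t\in U$. By (ii), there are two cases.

*Case 1.* Some $a\in A_i$ has $d_a(p)\ge1$. By (7) and (8),
$$p(a)\ge\eta_i^t(a|p)\ge v\cdot\varepsilon/v=\varepsilon.$$
Then (i) gives $d_a(p)<0$, a contradiction.

*Case 2.* Some $a\in A_i\setminus B_i(p)$ has $d_a(p)\le-1$. Normal players do not use $a$, so role $i$ is exposed and $N_i^t\ge N^*$. By (7) and (8),
$$p(a)=\eta_i^t(a|p)\le3\gamma/4+\gamma/4=\gamma.$$
Then (i) gives $d_a(p)>0$, again a contradiction.

Thus at most $n(N^*+1)$ of the first $T$ forecasts lie in $U$. Since $\gamma=\varepsilon^K$, we have $N^*=O(\log(1/\varepsilon))$, while $T$ is of order $1/\varepsilon$. For small $\varepsilon$, (6) therefore holds on an open ball whose center is within $2w$ of $\Gamma^\circ$ in each role. Such balls have a dense union. ∎

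An *outcome* is a distribution over terminal nodes.

**Corollary 1: Backward and Forward Induction.** *For the priors of Theorem 2, in every equilibrium, almost surely, the persistent points include a stable set and a proper equilibrium. If the outcome of $\sigma^t$ converges, its limit is the outcome of a sequential equilibrium and of every member of some stable set.*

**Proof:** A CKM-set $S$ is a KM-set, so it contains a stable set. That it also contains a proper equilibrium (Myerson (1978)) is known, but the argument is short. For $a\in A_i$, let $\eta(a|p)=\varepsilon^{1+k_a(p)}$, where
$$k_a(p)=\sum_{a'\in A_i}\min\big\{1,\ (u_i(a',p_{-i})-u_i(a,p_{-i}))^+/\lambda\big\}.$$
As $\varepsilon\to0$, there are $\eta$-equilibria approaching $S$, uniformly in $\lambda>0$. Fix $\varepsilon$ and take a limit point $p^\varepsilon$ of these equilibria as $\lambda\to0$. It is completely mixed.

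Suppose that $a$ is strictly worse than $a'$ at $p^\varepsilon$. Far enough along the sequence, $a$ is not a best reply and $k_a\ge k_{a'}+1$. So $p(a)=\eta(a|p)\le\varepsilon\,\eta(a'|p)\le\varepsilon\,p(a')$. Hence $p^\varepsilon$ is $\varepsilon$-proper, and a limit point as $\varepsilon\to0$ is a proper equilibrium in $S$.

If the outcome converges, every persistent point induces its limit. A proper equilibrium induces a sequential equilibrium outcome (van Damme (1984), Kohlberg and Mertens (1986)). ∎

In a perfect information game with a unique subgame perfect outcome, society can therefore settle on no other outcome, however often each player moves. In a generic signaling game, it can settle only on outcomes that pass the Intuitive Criterion, since stable outcomes do (Cho and Kreps (1987)).

## 8. Which Sets Can Be Learned

We now show that learning imposes no further restriction when mistakes are rare or no role is completely indifferent.

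**Theorem 3: Stable Sets Can Be Sustained.** *Every stage game has a number $\rho_G>0$ with the following property. Let $S$ be a CKM-set, or a KM-set if theories are constant. Suppose that one of the following holds:*

*(a) $n=2$, theories are constant, and $\rho\le\rho_G$;*

*(b) $S$ is a union of components of Nash equilibria, and $\rho\le\rho_G$;*

*(c) at no Nash equilibrium is any role indifferent among all its actions.*

*Then, for every prior, there is an equilibrium in which play converges to $S$ almost surely.*

**Proof:** By Lemma 2(a), it suffices to make the forecasts converge to $S$.

(a) Use the notation of Step 1 of Theorem 1. Choose $\rho_G$ so that every set $K_i(I,\Delta(A_i))$ is conical or empty on $\{|\eta_i|\le\rho_G\}$.

Fix a history. As $\lambda\to0$, the perturbations $\lambda\eta^t$ have equilibria approaching $S$. Along a subsequence, these belong to a single pair $I$ and converge to a point
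$$x^t\in S\cap\big(X_1(I,0)\times X_2(I,0)\big).$$
By the conical property, $X_i(I,\eta_i^t)$ is nonempty. Let $p_i^t$ be its nearest point to $x_i^t$ in the Euclidean norm. This defines an equilibrium.

Hoffman's (1952) bound says that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its constraints, with the constant independent of their right-hand sides. Hence $|p_i^t-x_i^t|\le C|\eta_i^t|$. For a role that is exposed infinitely often, this tends to zero by Lemma 2(b).

If role $i$ is not exposed at $t$, then $p_i^t>\eta_i^t$ in every coordinate, so $I_i=A_i$. A short move from $p_i^t$ toward $x_i^t$ then stays in $X_i(I,\eta_i^t)$. Therefore $p_i^t=x_i^t$. It follows that $p_i^t-x_i^t\to0$ for both roles.

(b) There are finitely many components. So $S$ has a closed neighborhood $V$ containing no other Nash equilibrium. Choose $\rho_G$ small enough that every perturbation of the relevant class with norm at most $\rho_G$ has an equilibrium in $V$. One number works for all of the finitely many sets $S$. Select $p^t\in V$ after every history. All limit points are Nash equilibria in $V$, and so lie in $S$.

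(c) Select an $\eta^t$-equilibrium nearest to $S$. The points at which some role is indifferent among all its actions form a closed set containing no Nash equilibrium. By Lemma 2(a), $p^t$ eventually avoids this set. Every role is then exposed at every date. Lemma 2(b) gives $\|\eta^t\|\to0$, so the distance from $p^t$ to $S$ tends to zero. ∎

**Corollary 2: Social Learning Characterizes Stability.**

*(i) Take a prior as in Theorem 1 and a two-player game with $\rho\le\rho_G$. A closed set is a KM-set if and only if, in some equilibrium, play converges to it with positive probability. The stable sets are exactly the minimal such sets. Each of them is almost surely the set of limit points of play in some equilibrium.*

*(ii) Take a prior as in Theorem 2. The same equivalence holds for CKM-sets, among unions of components if $\rho\le\rho_G$, and among all closed sets if condition (c) holds.*

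**Proof:** If play converges to $S$, then $S$ contains the persistent points. It is therefore a KM-set by Theorem 1, or a CKM-set by Theorem 2. Theorem 3 gives the converse. If $S$ is minimal, the persistent points must fill it. ∎

Suppose that the game has finitely many Nash outcomes. The equilibria inducing a given outcome then form a union of components. For generic priors and $\rho\le\rho_G$, Corollary 2 thus identifies exactly the outcomes on which society can settle, and at least one exists.

Some restriction is needed in Theorem 3, because play can be trapped while imitating a false theory.

EXAMPLE 3. *A Strict Equilibrium That Is Never Reached.*

| | h | t | x |
|---|---|---|---|
| H | 1,0 | 0,1 | 1,2 |
| T | 0,1 | 1,0 | 0,−10 |

Here (H,x) is a strict equilibrium. Let $\Gamma_1$ give equal weight to $0$ and to the constant theory $(1/3,1/3)$. Let every theory for role 2 have norm below $1/10$. Then $p(\mathrm T)\ge1/6$, so x is not a best reply. What remains is matching pennies, which forces $p_1=\sigma_1=(1/2,1/2)$. The two theories for role 1 now predict the same play. Its posterior never moves, and normal players never choose x.

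## 9. Concluding Remarks

Four comments mark the limits of these results.

First, we follow Jackson and Kalai in assuming equilibrium play, with a common prior, in the uncertain game. The theorems say which equilibria of the stage game survive learning. They do not explain how players come to coordinate. Nor do they prevent play from returning to an unstable convention between epochs. They say that its long-run frequency, if it has one, is zero.

Second, genericity is needed, as the first prior in Example 1 shows. For Theorem 2 we have only the topological version, and the residual set depends on the game.

Third, some observability is needed. If $q=0$, an entrant who expects the incumbent to fight by mistake may stay out forever, and that belief is never tested. The assumption $q>0$ enters only through (2) and Lemma 2(a). It can be dropped if each role has a strictly dominated action that always leads to terminal nodes which its undominated actions cannot reach. Every date is then exposed, (2) holds with $1$ in place of $q$, and Lemma 2(b) implies Lemma 2(a).

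Finally, we do not know whether Theorem 1 extends to three or more players with constant theories. We also do not know whether some natural class of theories yields exactly the stable sets of Mertens (1989).
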